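# Imputation-Powered Inference without Complete Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation-powered inference (IPI) removes the bias of a blackbox imputer by applying each missingness pattern to fully observed rows. When features go missing independently, such rows vanish once the number of features exceeds a multiple of $\log N$. We show that the correction can still be learned. Suppose each feature is observed with probability at least $\rho$, and the imputer is shown each observed entry with probability $q$. Over all distributions, imputers and dimensions, the minimax mean squared error for the correction attached to a random pattern has order $1/N$ if $q\le\rho$. It has order $(N\sqrt{\log N})^{-\beta}$, with an explicit $\beta>0$, if $\rho<q<1$, and it equals one if $q=1$. Discarding an arbitrarily small fraction of entries therefore turns an impossible problem into one with a dimension-free polynomial rate. The optimal estimator makes polynomially many imputer calls and does not need the individual observation probabilities. We use it to build confidence intervals that are valid under every missing completely at random (MCAR) mechanism and, under independent missingness, match the IPI variance formula without any complete case. The variance guarantee holds for rows of up to $N^\gamma$ bits, and we show that some polynomial limit on row length is necessary.

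## 1 Introduction

Large studies record many auxiliary measurements, each available for only some participants. A machine learning model can use whichever ones are present to impute the features of interest. Its bias then varies with the missingness pattern. Zhao and Candès [1] correct this bias by masking the complete cases with each pattern and imputing them again. Their intervals are valid for any imputer under any MCAR mechanism with enough complete cases.

The supply of complete cases shrinks exponentially as features are added. With 200 features, each observed independently with probability 0.8, a row is complete with probability below $10^{-19}$. No pattern is repeated, and no row observes everything that another row observes. Zhao and Candès list dependence on fully observed auxiliary features and patterns with few observations as two problems for future work.

One remedy is to compare two rows only on the features they share. This reduces the observation rate from $\rho$ to $\rho^2$, which can destroy the imputer's accuracy. Doing better appears to require evaluating the imputer on feature sets that no other row contains.

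We introduce *pattern transfer*, which estimates the result of that evaluation without performing it. Each row drops some of its own entries, favouring those absent from the target pattern. We record how the imputer responds and extrapolate to the target. Our results are as follows.

1. We find the minimax rate for a pattern-specific correction without complete cases, up to constant factors. It is polynomial and dimension-free at every retained rate below $\rho$ (Theorem 1).
2. We construct intervals that are valid for arbitrary masks. Under independent missingness they recover the IPI variance formula, with polynomially many auxiliary features (Theorem 2).
3. We prove that this last guarantee is impossible at any retained rate above $\rho^2$ once rows exceed a polynomial length (Theorem 3).

## 2 Problem set-up

**Data and missingness patterns.** Rows $D_i=(X_i,U_i)$ are i.i.d. from an unknown law $P$. Here $X$ holds the features of interest and $U=(U^1,\dots,U^d)$ the auxiliary features, each of which may be a whole modality. The pattern of $X_i$ is $r_i\in\{0,\dots,R\}$, where $r_i=0$ means that $X_i$ is fully observed. The *mask* $S_i\subseteq[d]$ lists the observed auxiliary features. We assume MCAR throughout: the rows are independent of all patterns and masks.

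**Assumption 1 (independent missingness).** The masks are i.i.d. and independent of the $r_i$. Each contains feature $k$ independently with probability $\rho_k\in[\rho,1]$. Only the lower bound $\rho\in(0,1)$ is known.

The coverage guarantee in Section 5 does not use this assumption.

**Object of inference.** The target is $\theta=\mathbb E\psi(X)$, with $|\psi|\le1$. An M-estimand with bounded score can be treated by inverting the resulting tests for its score equations.

**Blackbox imputation.** An *imputed score* is any function $g(D,T)\in[-1,1]$, for $T\subseteq[d]$, that uses $U$ only through the features in $T$. The main example is $\psi$ applied to an imputed value of $X$. For $\pi\in[0,1]^d$, define
$$
F(x,\pi)=\mathbb E\,g(x,T),\qquad T\text{ contains each }k\text{ independently with probability }\pi_k .
$$
This is a multilinear polynomial in $\pi$. It can be computed from an incomplete row whenever $\pi$ vanishes outside that row's mask.

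Fix a retention probability $q\in(0,1]$. A row with mask $S$ receives the score $F(D,q\mathbf 1_S)$, so the imputer sees feature $k$ at overall rate $q\rho_k$. The *correction for pattern $S$* is
$$
b(S)=\mathbb E_P\,F(D,q\mathbf 1_S).
$$
For $q=1$, this is the quantity that IPI estimates from complete cases.

## 3 Related Work

**Prediction-powered inference and semiparametric theory.** IPI [1] extends prediction-powered inference [2] to several patterns. Related methods [3, 4] and efficient estimators for non-monotone missingness [5, 6] also rely on complete cases. Xu et al. [4, Remark 2] note that their theory would need reformulating without them. Applied to all $d$ features under Assumption 1, these approaches need exponentially many rows. We give a dimension-free rate for the correction itself.

**Pattern-conditional prediction.** Zaffran et al. [7, 8] calibrate prediction sets for a given mask. They use either rows that cover the mask or the features shared by two masks. The second device is the closest precedent for our work, and it corresponds to $q=\rho$. Our contribution is the range $\rho<q<1$.

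**Extrapolation in the noise level.** Adding noise and extrapolating is the idea behind SIMEX [9]. Genans and Scornet [10] use added missingness and Richardson extrapolation to debias stochastic gradients. Population recovery [11, 12] estimates point probabilities from erased samples, and Choudhury et al. [13] study logistic regression with missing covariates. These works target the fully observed law. We target one typical pattern, which lets us handle arbitrary bounded functions.

**Proof techniques.** We use standard orthogonal expansions on the cube [14] and low-degree truncation [15]. De, Mossel and Neeman [16] isolate low-degree terms by interpolating the noise operator. Our lower bounds use additive secret sharing and the tribes construction [14]. Theorem 3 hides the sampling design in the manner of Robins and Ritov [17].

## 4 Pattern transfer under independent missingness

In this section we have $N$ rows with $X$ observed, and an independent target mask $S$ from the same mask law. The minimax risk is
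$$
\mathcal R_N=\sup_{d,\,g}\ \inf_{\hat b}\ \sup_{P,\,(\rho_k)}\ \mathbb E\{\hat b(S)-b(S)\}^2 .
$$
The estimator may depend on $g$, and the feature spaces are unrestricted.

### 4.1 Motivation from the IPI viewpoint

Suppose first that the $\rho_k$ are known. Take a row with mask $M$, and keep each of its observed features $k$ with probability $q(1+zv_k)$, where
$$
v_k=\frac{\mathbf 1\{k\in S\}-\rho_k}{\rho_k}.
$$
Averaged over $M$, feature $k$ is kept with probability
$$
q\big[(1-z)\rho_k+z\,\mathbf 1\{k\in S\}\big].
$$
At $z=1$ the expected score would be exactly $b(S)$, as if the row had been complete. When $q>\rho$, this can require keeping an entry with probability greater than one. Small values of $z$ are always feasible, so we extrapolate from them.

The expected score is a polynomial in $z$ of degree up to $d$. Its coefficients decay geometrically in mean square over $S$, whatever the imputer. This is why the dimension drops out.

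### 4.2 The estimator and its risk

For $q<1$, set
$$
\Lambda=\frac{q(1-\rho)}{1-q\rho}<1,\qquad
\Gamma=\frac{q(1-\rho)}{\rho(1-q)}=\frac{\Lambda}{\rho(1-\Lambda)},\qquad
\beta=\frac{\log(1/\Lambda)}{\log(\Gamma/\Lambda)} .
$$
Note that $\Gamma>1$ exactly when $q>\rho$, and then $0<\beta<1$. Put $C_1=(1+2/\rho)\max(1,\sqrt\Gamma)$.

**Lemma 1 (extrapolation weights).** There is a constant $C_2=C_2(\rho,q)>1$ with the following property. For each $K\ge1$, there are nodes $z_0,\dots,z_L\in[0,\rho(1-q)]$ and weights $c_0,\dots,c_L$ such that $L\le C_2K$, $W:=\sum_l|c_l|\in[1,C_2^K]$, and
$$
\Big\|\sum_l c_l\,h(z_l)-\sum_{n\le K}h_n\Big\|\le\Lambda^{K/2}
$$
for every polynomial $h(z)=\sum_nh_nz^n$ whose coefficients lie in a normed space and satisfy $\|h_n\|\le C_1^n$.

Explicit nodes and weights appear in Appendix A.1.

**Algorithm 1 (pattern transfer).** The inputs are $3m$ rows, a target mask $S$ and an order $K$.

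1. Split the rows into three groups of size $m$. Let $\hat\rho_k$ and $\hat\rho'_k$ be the frequencies with which the first two groups observe feature $k$. Write $(D_j,M_j)$, $j\le m$, for the rows and masks of the third.
2. Set $u_k=(\mathbf 1\{k\in S\}-\hat\rho_k')/\max(\hat\rho_k,\rho)$.
3. Define $\pi_j(z)$ by $\pi_{jk}(z)=q\,\mathbf 1\{k\in M_j\}(1+zu_k)$.
4. Return $\hat b(S)=\sum_lc_l\,h(z_l)$, where $h(z)=m^{-1}\sum_jF(D_j,\pi_j(z))$.

Since $|u_k|\le1/\rho$, every $\pi_{jk}(z_l)$ is a probability. The imputer is only ever called on observed entries.

**Theorem 1 (minimax rate without complete cases).** Under Assumption 1, as $N\to\infty$,
$$
\mathcal R_N\asymp
\begin{cases}
N^{-1}, & 0<q\le\rho,\\[2pt]
(N\sqrt{\log N})^{-\beta}, & \rho<q<1,
\end{cases}
\qquad\text{and}\qquad \mathcal R_N=1\ \text{ if } q=1 .
$$
For $q<1$, Algorithm 1 attains the rate with $m=\lfloor N/3\rfloor$, $K\asymp\log N$, and $N^{O(1)}$ evaluations of $g$. All constants depend only on $\rho$ and $q$. The lower bounds hold even if every $\rho_k$ is known to equal $\rho$.

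The proof is in Appendices A and B. For example, $\rho=0.8$ and $q=0.9$ give $\beta\approx0.35$ in every dimension. The imputer then sees 72% of the features, compared with 64% under pairwise overlap.

Nothing requires $g$ to be a score. Taking it to be a loss or a miscoverage indicator gives the same rate for pattern-specific risk or coverage.

## 5 IPI under general MCAR mechanisms

If the masks were known to be independent of the $r_i$, one could treat the mask as another covariate. MCAR does not imply this independence. Complete cases let IPI avoid assuming it, because the same mask appears on both sides of every contrast. We now recover that protection without them.

Fix $q<1$ and tuning weights $\lambda_1,\dots,\lambda_R$. Let $g_r$ be an imputed score that uses only the part of $X$ observed under pattern $r$. Round its inputs entrywise, so that the rounded row lies in a finite set $\mathcal X$, and put $B=\log|\mathcal X|$. The function $\psi$ is not rounded.

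Set aside $3m$ rows with $r_i=0$, where $m=\lfloor\sqrt N\rfloor$ and $N$ counts the remaining rows. Use them in Algorithm 1, with
$$
K=\big\lfloor \log N/(16\log C_2)\big\rfloor,
$$
to obtain $\hat b_r$ for each $g_r$. Among the remaining rows, let $N_r$ have pattern $r$, and let $\bar\psi$ be the mean of $\psi(X_i)$ over those with $r_i=0$. Write
$$
w_{ir}=\frac{\mathbf 1\{r_i=r\}}{N_r}-\frac{\mathbf 1\{r_i=0\}}{N_0},\qquad Z_{ir}=F_r(D_i,q\mathbf 1_{S_i}).
$$

**Definition 1 (estimate and interval).** Let $\tilde b_r$ be $\hat b_r$ clipped to $[-1,1]$, and set
$$
\hat\theta=\bar\psi+\sum_{r=1}^R\lambda_r\sum_iw_{ir}\{Z_{ir}-\hat b_r(S_i)\},
$$
$$
\hat\sigma^2=\sum_i\Big[\frac{\mathbf 1\{r_i=0\}}{N_0}\{\psi(X_i)-\bar\psi\}+\sum_{r=1}^R\lambda_rw_{ir}\{Z_{ir}-\tilde b_r(S_i)\}\Big]^2 .
$$
The interval is $\hat\theta\pm\{z_{1-\alpha/2}\hat\sigma+1/(\sqrt N\log N)\}$.

### 5.1 Diagnostics

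Write $\hat b_r(S)=m^{-1}\sum_j\phi_{rj}(D_j,S)$, where $\phi_{rj}(x,S)=\sum_lc_lF_r(x,\pi_j(z_l))$. Define
$$
\Delta_1=\max_{r,\,x\in\mathcal X}\Big|\sum_iw_{ir}\Big\{F_r(x,q\mathbf 1_{S_i})-\frac1m\sum_j\phi_{rj}(x,S_i)\Big\}\Big|,
$$
$$
\Delta_2=\max_{r,\,j,\,x\in\mathcal X}\Big|\sum_iw_{ir}\phi_{rj}(x,S_i)\Big| .
$$
The diagnostic *passes* if $\sqrt N(\Delta_1+\Delta_2/\sqrt m)\le1/\log^2N$. If it fails, we replace $\lambda$ by zero. It depends only on the patterns, masks and imputer, so conditioning on its outcome does not affect coverage.

**Theorem 2 (IPI without complete cases).** Fix $\rho$, $q<1$, $R$, $\lambda$ and $p_*>0$. Suppose $N_r\ge p_*N$ for $r=0,\dots,R$.

(a) Conditionally on the patterns and masks, the interval covers $\theta$ with probability at least $1-\alpha-o(1)$. This holds uniformly over all masks, laws $P$, imputers, $d$ and $B$.

(b) There is a constant $\gamma=\gamma(\rho,q)>0$ such that, under Assumption 1 and $d+B\le N^\gamma$, the diagnostic passes with probability tending to one and $N\hat\sigma^2=V+o_P(1)$. Here
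$$
V=\frac N{N_0}\,\mathbb E\operatorname{Var}\Big(\psi(X)-\sum_r\lambda_rZ_r\,\Big|\,S\Big)+\sum_{r=1}^R\frac N{N_r}\lambda_r^2\,\mathbb E\operatorname{Var}(Z_r\mid S),
$$
with $Z_r=F_r(D,q\mathbf 1_S)$.

The proof is in Appendix C. The expression for $V$ has the form of the IPI variance in [1, Theorem 1]. Its denominator $N_0$ counts the rows in which $X$ alone is complete. Auxiliary features no longer reduce this count.

For a single outcome $X=Y$, observed in a fraction $p$ of rows, take $\psi(Y)=Y$ and $\lambda_1=1-p$. Then Jensen's inequality gives
$$
V=\operatorname{Var}Y+\frac{1-p}{p}\,\mathbb E\operatorname{Var}(Y-Z_1\mid S)\le\operatorname{Var}Y+\frac{1-p}{p}\,\mathbb E\{Y-g_1(D,T)\}^2, \tag{1}
$$
where $T$ keeps feature $k$ with probability $q\rho_k$. An accurate imputer thus gives the precision of a fully labeled sample.

### 5.2 The limit on row length

Call a sequence of intervals *MCAR-valid* if its asymptotic coverage is at least $1-\alpha$ uniformly over all $P$ and all laws $G$ of i.i.d. pairs $(r_i,S_i)$ that give each pattern of $X$ probability at least $2p_*$. Theorem 2(a) provides such intervals.

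**Theorem 3 (a polynomial limit is necessary).** Fix $\rho<q<1$ and $p\in(2p_*,1-2p_*)$. Let $G_0$ observe $Y$ with probability $p$ and each auxiliary feature with probability $\rho$, all independently. There are a constant $\gamma'$, laws $P_0$ on $\{\pm1\}^{1+d}$ with $d\le N^{\gamma'}$ and $\operatorname{Var}Y=1$, and imputers such that:

(a) the imputation error in (1) is at most $1/N$;

(b) if an MCAR-valid interval for $\mathbb EY$ has half-width at most $H/\sqrt N$ with probability tending to one under $(P_0,G_0)$, then $H\ge z_{1-\alpha/2}/\sqrt p$.

Formula (1) would give $V\to1$ here, yet no valid interval improves on the labeled rows alone. The proof is in Appendix D. For every $q\in(\rho,1)$, the critical row length is therefore polynomial in $N$, whereas complete cases run out at logarithmic length.

## 6 Discussion

The correction in IPI can be learned from rows that never cover the pattern in question. The price is an arbitrarily small loss of observed entries, and Theorem 1 gives the exact order of the resulting error.

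Theorem 1 averages over the target pattern and assumes independent missingness. The exponents $\gamma$ and $\gamma'$ do not match, and we make no claim of semiparametric efficiency. The estimator can be computed in polynomial time by Monte Carlo, but the polynomial may have high degree, and we have not studied its practical performance. The diagnostic maximizes over $\mathcal X$ and can take exponential time. It may be skipped under the conditions of Theorem 2(b). Finding the sharp row-length exponent and tractable diagnostics for particular imputers remain open problems.

## A Upper bound in Theorem 1

In Appendices A and B, the constants $c,C>0$ depend only on $\rho$ and $q$.

### A.1 Proof of Lemma 1

Let $a=\min\{\rho(1-q),1/(8eC_1)\}$. Let $L$ be the least integer with $2^{-L}\le(a\sqrt\Lambda)^K$, so that $K\le L\le CK$. Put $z_l=al/L$, and consider the Lagrange polynomials
$$
\mathcal L_l(t)=\prod_{\substack{0\le i\le L\\ i\ne l}}\frac{Lt-i}{l-i}.
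$$
The absolute values of the coefficients of $\mathcal L_l$ sum to at most $(2L)^L/\{l!(L-l)!\}$. Summing over $l$ gives at most $(4L)^L/L!\le(4e)^L$.

Define $c_l=\sum_{n\le K}a^{-n}[t^n]\mathcal L_l$, where $[t^n]$ extracts a coefficient. Then $W\le a^{-K}(4e)^L\le C_2^K$ for a suitable $C_2$.

For $n\le L$, interpolation gives $\sum_lz_l^n\mathcal L_l(t)=a^nt^n$. Hence $\sum_lc_lz_l^n=\mathbf 1\{n\le K\}$, and in particular $W\ge1$. The terms of degree above $L$ contribute at most
$$
W\sum_{n>L}(aC_1)^n\le a^{-K}(4e)^L(8e)^{-L}\le\Lambda^{K/2}.\qquad\square
$$

### A.2 Orthogonal expansion

For any numbers $(t_k)$, write $t_A=\prod_{k\in A}t_k$. Let $v_k$ be as in Section 4.1, and set
$$
\tau_k=q\rho_k,\qquad \sigma_k^2=\tau_k(1-\tau_k),\qquad \nu_k=\mathbb Ev_k^2=\frac{1-\rho_k}{\rho_k},\qquad \Lambda_k=\frac{q^2\rho_k(1-\rho_k)}{\sigma_k^2}.
$$
Since $\Lambda_k=q(1-\rho_k)/(1-q\rho_k)$ decreases in $\rho_k$, we have $\Lambda_k\le\Lambda$.

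Expanding $g(x,\cdot)$ in the orthonormal basis of the product measure with rates $\tau_k$ gives
$$
F(x,\pi)=\sum_{A\subseteq[d]}\hat g_x(A)\prod_{k\in A}\frac{\pi_k-\tau_k}{\sigma_k},\qquad\sum_A\hat g_x(A)^2\le1. \tag{2}
$$
Let $\partial_A$ differentiate once in each $\pi_k$, $k\in A$. Define
$$
a_{A,j}=q^{|A|}\mathbf 1\{A\subseteq M_j\}\,\partial_AF(D_j,q\mathbf 1_{M_j}),\qquad a_A=\mathbb Ea_{A,j},\qquad\bar a_A=\frac1m\sum_ja_{A,j}.
$$
Taylor's formula for a multilinear polynomial shows that the function $h$ in Algorithm 1 is
$$
h(z)=\sum_Az^{|A|}u_A\bar a_A. \tag{3}
$$
Write $\operatorname{bin}(n;n')=\binom{n'}{n}(1-\Lambda)^n\Lambda^{n'-n}$, and let $\|\cdot\|$ be the $L^2$ norm.

**Lemma 2.**

(i) $b(S)=\sum_Aa_Av_A$, and $\sum_A\Lambda^{-|A|}\nu_Aa_A^2\le1$.

(ii) For any set $\mathcal N$ of nonnegative integers,
$$
\sum_{|A|\in\mathcal N}\nu_A\,\mathbb Ea_{A,j}^2\le\sup_{n'}\sum_{n\in\mathcal N}\Gamma^n\operatorname{bin}(n;n').
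$$

(iii) Let $\eta=2/(\rho\sqrt m)$. Then $\|u_A\|\le(1+\eta)^{|A|}\sqrt{\nu_A}$ and $\|u_A-v_A\|\le\{(1+\eta)^{|A|}-1\}\sqrt{\nu_A}$. For $A\ne A'$, each of $u_A,v_A$ is orthogonal to each of $u_{A'},v_{A'}$.

*Proof.* The variables $\xi_k=(q\mathbf 1\{k\in M_j\}-\tau_k)/\sigma_k$ are independent and centered, with variances $\Lambda_k$. By (2),
$$
\partial_AF(x,q\mathbf 1_{M_j})=\sigma_A^{-1}\sum_{A'\supseteq A}\hat g_x(A')\,\xi_{A'\setminus A}.
$$
This does not involve the coordinates of $M_j$ in $A$. Therefore $a_A=q^{|A|}\rho_A\sigma_A^{-1}\mathbb E\hat g_D(A)$, and so $\nu_Aa_A^2=\Lambda_A\{\mathbb E\hat g_D(A)\}^2$. Substituting $q\mathbf 1\{k\in S\}-\tau_k=q\rho_kv_k$ into (2) now proves (i).

The same formula gives
$$
\nu_A\,\mathbb Ea_{A,j}^2=\rho_A^{-1}\sum_{A'\supseteq A}\Lambda_{A'}\,\mathbb E\hat g_D(A')^2\le\rho^{-|A|}\sum_{A'\supseteq A}\Lambda^{|A'|}\,\mathbb E\hat g_D(A')^2 .
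$$
Sum over $A$ and use $\binom{n'}n\rho^{-n}\Lambda^{n'}=\Gamma^n\operatorname{bin}(n;n')$ to obtain (ii).

The pairs $(u_k,v_k)$ are independent across $k$. Both entries are centered, because $\mathbf 1\{k\in S\}-\hat\rho'_k$ is centered and independent of $\hat\rho_k$. This proves the orthogonality in (iii). Next,
$$
u_k-v_k=(\mathbf 1\{k\in S\}-\rho_k)\Big(\frac1{\max(\hat\rho_k,\rho)}-\frac1{\rho_k}\Big)+\frac{\rho_k-\hat\rho'_k}{\max(\hat\rho_k,\rho)}. \tag{4}
$$
The first term has norm at most $\sqrt{\nu_k}/(2\rho\sqrt m)$, and the second at most $\sqrt{\nu_k}/(\rho\sqrt m)$. Thus $\|u_k-v_k\|\le\eta\sqrt{\nu_k}$. Expanding $\prod_{k\in A}\{v_k+(u_k-v_k)\}$ and using independence gives both bounds. $\square$

### A.3 The risk bound

The $\bar a_A$ are independent of the $u_k$ and $v_k$. By Lemma 2(ii) and (iii), the coefficients in (3) satisfy
$$
\|h_n\|^2\le(1+\eta)^{2n}\Gamma^n\le C_1^{2n}.
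$$
Lemma 1 therefore gives $\|\hat b(S)-\sum_{n\le K}h_n\|\le\Lambda^{K/2}$. Moreover,
$$
\sum_{n\le K}h_n-b(S)=\sum_{|A|\le K}(\bar a_A-a_A)u_A+\sum_{|A|\le K}a_A(u_A-v_A)-\sum_{|A|>K}a_Av_A .
$$

Suppose $K\eta\le1$, which holds for $K\asymp\log N$ and large $N$. By Lemma 2, the three squared norms are at most
$$
\frac{e^2}{m}\sup_{n'}\sum_{n\le K}\Gamma^n\operatorname{bin}(n;n'),\qquad \max_n4n^2\eta^2\Lambda^n\le\frac Cm,\qquad\Lambda^K,
$$
respectively.

If $q\le\rho$, then $\Gamma\le1$ and the supremum is at most one. Taking the least $K$ with $\Lambda^K\le1/N$ gives risk $O(1/N)$.

If $q>\rho$, use $\operatorname{bin}(n;n')\le C/\sqrt{n'+1}\le C/\sqrt{n+1}$ for $n'\ge n$. The supremum is then at most $C\Gamma^K/\sqrt K$. Choose
$$
K=\min\{k:(\Gamma/\Lambda)^k\ge N\sqrt{\log N}\}. \tag{5}
$$
The risk is at most $C\{\Lambda^K+\Gamma^K/(N\sqrt K)\}\asymp\Lambda^K\asymp(N\sqrt{\log N})^{-\beta}$.

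Finally, replace each $F(D_j,\pi_j(z_l))$ by an average of $\lceil W^2\rceil$ independent evaluations of $g$. This adds at most $1/m$ to the risk and uses $m(L+1)\lceil W^2\rceil=N^{O(1)}$ evaluations. For $q=1$, the estimator zero has risk at most one. $\square$

## B Lower bound in Theorem 1

Take $\rho_k=\rho$ for all $k$, let $X$ be constant, and denote the observed masks by $M_1,\dots,M_N$.

For $q\le\rho$, let $d=1$ and let $U^1$ be a sign with mean $t$. Put $g(D,\{1\})=U^1$ and $g(D,\varnothing)=0$. Then $b(\{1\})=qt$. The usual two-point comparison of $t=\pm1/(4\sqrt N)$ gives $\mathcal R_N\ge c/N$.

In the remaining cases we fix $N$ and let $d\to\infty$.

### B.1 Encoding a random field in a row

Let $(J(T))_{\varnothing\ne T\subseteq[d]}$ be any real random field. For each $T$, independently given the field, draw $(\omega_{T,k})_{k\in T}$ uniformly from $(\mathbb R/2\pi\mathbb Z)^T$, subject to their sum being $J(T)$. Let $U^k=(\omega_{T,k})_{T\ni k}$, and define
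$$
g(D,T)=\sin\Big(\sum_{k\in T}\omega_{T,k}\Big)=\sin J(T),\qquad g(D,\varnothing)=0.
$$
A proper subset of the shares of $J(T)$ is uniform and independent of the field. Thus a row observed under mask $M$ can be simulated from $(J(T))_{T\subseteq M}$.

For $q=1$, let $J(T)=\epsilon_T\pi/2$, with an independent uniform prior on each sign $\epsilon_T$. Then $b(S)=\epsilon_S$ for nonempty $S$. The probability that some $M_j$ contains $S$ is at most $N\{1-\rho(1-\rho)\}^d\to0$. Hence $\mathcal R_N=1$.

### B.2 The prior for $\rho<q<1$

Put $\tau=q\rho$ and $y(\varnothing)=0$. For nonempty $T$, define
$$
y(T)=\sqrt{\frac{d\tau}{1-\tau}}\Big(\frac{\mathbf 1_T}{|T|}-\frac{\mathbf 1}{d}\Big).
$$
Then
$$
\langle y(T),y(T')\rangle=\frac\tau{1-\tau}\Big(\frac{d\,|T\cap T'|}{|T||T'|}-1\Big). \tag{6}
$$
Let $\mathcal V_M$ be the space of vectors supported on $M$ whose entries sum to zero. We have $y(M)\perp\mathcal V_M$, and $y(T)\in y(M)+\mathcal V_M$ for nonempty $T\subseteq M$.

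Take $K$ from (5), and put $K'=\lceil K/(1-\Lambda)\rceil$. The parameter is a tensor $\Theta\in(\mathbb R^d)^{\otimes K}$, with independent $\mathcal N(0,1)$ entries under the prior. Each row draws its own standard Gaussian tensor $\Xi\in(\mathbb R^d)^{\otimes K'}$ and encodes
$$
J(T)=\langle\Theta,y(T)^{\otimes K}\rangle+\langle\Xi,y(T)^{\otimes K'}\rangle .
$$
Write $\zeta_T=\langle\Theta,y(T)^{\otimes K}\rangle$. Averaging over $\Xi$ gives
$$
b(S)=\mathbb E_T\big[e^{-|y(T)|^{2K'}/2}\sin\zeta_T\big],
$$
where $T$ keeps each element of $S$ with probability $q$.

**Lemma 3.** Let $\kappa=e^{-1+\Lambda^K/2}$. As $d\to\infty$, $b(S)-\kappa\sin\zeta_S\to0$ in $L^2$ over $\Theta$ and $S$.

*Proof.* Let $T$ and $T'$ be independent thinnings of $S$. By (6) and the law of large numbers, $|y(T)|^2$ and $|y(T')|^2$ tend to one in probability. Also, $|y(S)|^2$ and all three pairwise inner products tend to $\Lambda$.

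Consequently, $(\zeta_S,\zeta_T-\zeta_S,\zeta_{T'}-\zeta_S)$ converges in law to three independent centered Gaussians, with variances $\Lambda^K$, $1-\Lambda^K$ and $1-\Lambda^K$. The squared $L^2$ norm in the lemma is the expectation of the bounded product
$$
\big(e^{-|y(T)|^{2K'}/2}\sin\zeta_T-\kappa\sin\zeta_S\big)\big(e^{-|y(T')|^{2K'}/2}\sin\zeta_{T'}-\kappa\sin\zeta_S\big).
$$
In the limit, the two factors are independent and centered given $\zeta_S$. $\square$

### B.3 The Bayes risk

Condition on $S,M_1,\dots,M_N$. Project $y(S)$ onto the orthogonal complement of $y(M_1),\dots,y(M_N)$, and normalize to obtain a unit vector $\mathbf e$. By (6), these $N+1$ vectors are asymptotically orthogonal, with squared norms tending to $\Lambda$. Hence $\mathbf e$ is well defined with probability tending to one, and $|\mathbf e-y(S)/|y(S)||\to0$ in probability.

Let $\mathbf e_j$ be the projection of $\mathbf e$ onto $\mathcal V_{M_j}$. Projection amounts to restricting to $M_j$ and centering there. The law of large numbers therefore gives $|\mathbf e_j|^2\to\rho$.

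Reveal all of $\Theta$ except the component $t=\langle\Theta,\mathbf e^{\otimes K}\rangle\sim\mathcal N(0,1)$. After subtracting the revealed part, row $j$ depends only on the polynomial
$$
v\longmapsto t\langle\mathbf e_j,v\rangle^K+\langle\Xi_j,(y(M_j)+v)^{\otimes K'}\rangle,\qquad v\in\mathcal V_{M_j}.
$$
Here we used $\mathbf e\perp y(M_j)$.

Because $y(M_j)\perp\mathcal V_{M_j}$, the homogeneous parts of the noise polynomial are independent. Its degree-$K$ part has covariance $s_j^2\langle v,v'\rangle^K$, where
$$
s_j^2=\binom{K'}K|y(M_j)|^{2(K'-K)}.
$$
The row can therefore be simulated from the revealed part of $\Theta$ and the tensor $t\,\mathbf e_j^{\otimes K}+s_j\Xi_j'$, where $\Xi'_j$ is standard Gaussian. Give these tensors to the estimator as well.

The posterior of $t$ is now Gaussian with variance $(1+I)^{-1}$, where
$$
I=\sum_j\frac{|\mathbf e_j|^{2K}}{s_j^2}\ \longrightarrow\ I_\infty=\frac{N\rho^K}{\binom{K'}K\Lambda^{K'-K}}=\frac{N(\Lambda/\Gamma)^K}{\operatorname{bin}(K;K')}.
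$$
Since $|K-K'(1-\Lambda)|\le1$, Stirling's formula gives $\operatorname{bin}(K;K')\ge c/\sqrt K$. By (5), $I_\infty\le C$.

It follows that $\zeta_S$ has a Gaussian posterior with variance
$$
s^2=\frac{\langle\mathbf e,y(S)\rangle^{2K}}{1+I}\ \longrightarrow\ \frac{\Lambda^K}{1+I_\infty}.
$$
Its posterior mean $\mu$ is a centered Gaussian given the masks. The posterior variance of $\sin\zeta_S$ equals
$$
\tfrac12(1-e^{-s^2})(1+e^{-s^2}\cos2\mu).
$$
Given the masks, $\cos2\mu$ has nonnegative expectation. The Bayes risk for $\sin\zeta_S$ thus has lower limit at least $c\Lambda^K$ as $d\to\infty$.

Lemma 3, the triangle inequality and $\kappa\ge1/e$ transfer this bound to $b(S)$. We conclude that
$$
\mathcal R_N\ge c\Lambda^K\asymp(N\sqrt{\log N})^{-\beta}.\qquad\square
$$

## C Proof of Theorem 2

Constants may now also depend on $R$, $\lambda$ and $p_*$. All stochastic orders are uniform.

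### C.1 Coverage

Condition on all patterns and masks, which determines whether $\lambda$ is replaced by zero. Define
$$
\xi_i=\frac{\mathbf 1\{r_i=0\}}{N_0}\psi(X_i)+\sum_r\lambda_rw_{ir}Z_{ir},\qquad
\omega_j=\sum_r\lambda_r\sum_iw_{ir}\phi_{rj}(D_j,S_i).
$$
These variables are independent, and $\hat\theta=\sum_i\xi_i-m^{-1}\sum_j\omega_j$.

Every row has law $P$, so $|\mathbb E\hat\theta-\theta|\le\|\lambda\|_1\Delta_1$. Also, $|\omega_j|\le\|\lambda\|_1\Delta_2$. Either the diagnostic passes or $\lambda=0$. In both cases, Chebyshev's inequality gives
$$
\sqrt N(\hat\theta-\theta)=\sqrt N\sum_i(\xi_i-\mathbb E\xi_i)+O_P(\log^{-2}N). \tag{7}
$$

Let $\sigma^2=\sum_i\operatorname{Var}\xi_i$. Replacing $\bar\psi$ by $\theta$ in the definition of $\hat\sigma^2$ changes $N\hat\sigma^2$ by $O_P(N^{-1/2})$. Given the rows set aside, the resulting summands are independent and bounded by $C/N^2$. Hence
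$$
N\hat\sigma^2=N\sigma^2+N\sum_i\Big[\sum_r\lambda_rw_{ir}\{b_r(S_i)-\tilde b_r(S_i)\}\Big]^2+O_P(N^{-1/2}). \tag{8}
$$
In particular, $\sqrt N\hat\sigma\ge\sqrt N\sigma-O_P(N^{-1/4})$.

We have $|\xi_i|\le C/N$. If $\sqrt N\sigma\ge N^{-1/4}$, the Berry–Esseen theorem approximates $\sigma^{-1}\sum_i(\xi_i-\mathbb E\xi_i)$ by a standard normal with error $O(N^{-1/4})$. Otherwise, the leading term in (7) is $O_P(N^{-1/4})$. In either case, the extra margin $1/(\sqrt N\log N)$ absorbs all remainders. This proves (a).

### C.2 Passing the diagnostic

The choice of $K$ gives $W\le N^{1/16}$. Set
$$
\gamma=\min\Big\{\frac1{16},\ \frac{\log(1/\Lambda)}{32\log C_2}\Big\},\qquad t=B+2\log N.
$$
Then $\Lambda^{K/2}=O(N^{-\gamma})$ and $t=O(N^\gamma)$. Define
$$
e_{rx}(S)=F_r(x,q\mathbf 1_S)-\frac1m\sum_j\phi_{rj}(x,S),\qquad\delta=\max_{r,x}\|e_{rx}\|_{L^2(S)},
$$
where the norm integrates over $S$ only.

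We first show that $\delta=O_P(N^{-\gamma})$. Let $\check\phi_{rj}$ be $\phi_{rj}$ with $u_k$ replaced by $v_k$. This is well defined because $|v_k|\le1/\rho$. There are three contributions to bound.

*Estimated rates.* The function $F_r$ is 2-Lipschitz in $\pi$ for the $\ell^1$ norm. By (4), uniformly in $r,j,x$ and $S$,
$$
|\phi_{rj}-\check\phi_{rj}|\le CW\sum_k\big(|\hat\rho_k-\rho_k|+|\hat\rho'_k-\rho_k|\big)=O_P(Wd/\sqrt m).
$$

*Bias.* Apply Lemma 2(i) with $P$ a point mass at $x$. Averaging the analogue of (3) over $M_j$ gives the polynomial $\sum_Az^{|A|}a_Av_A$. Its $n$th coefficient has $L^2(S)$ norm at most $\Lambda^{n/2}$, and its terms above degree $K$ sum to norm at most $\Lambda^{K/2}$ at $z=1$. Lemma 1 yields
$$
\big\|\mathbb E_{M_j}\check\phi_{rj}(x,\cdot)-F_r(x,q\mathbf 1_{\cdot})\big\|_{L^2(S)}\le2\Lambda^{K/2}.
$$

*Fluctuation.* The $L^2(S)$ norm of $m^{-1}\sum_j(\check\phi_{rj}-\mathbb E_{M_j}\check\phi_{rj})(x,\cdot)$ has mean at most $W/\sqrt m$. Changing one $M_j$ changes it by at most $2W/m$. McDiarmid's inequality and a union bound over $r$ and the $e^B$ values of $x$ bound its maximum by $O_P(W\sqrt{t/m})$.

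Together these give
$$
\delta=O_P\big(N^{-\gamma}+N^{1/16+\gamma-1/4}\big)=O_P(N^{-\gamma}).
$$

Now condition on the masks of the rows set aside and on the patterns $r_i$. The remaining masks are i.i.d. We have $\sum_iw_{ir}=0$, $|w_{ir}|\le C/N$ and $|e_{rx}|\le2W$. Bernstein's inequality, with a union bound over $r$ and $x$, gives
$$
\sqrt N\Delta_1=O_P\big(\delta\sqrt t+Wt/\sqrt N\big)=O_P(N^{-\gamma/2}).
$$
Hoeffding's inequality, with a union bound over $r$, $j$ and $x$, gives
$$
\sqrt{N/m}\,\Delta_2=O_P\big(W\sqrt{t/m}\big)=O_P(N^{-\gamma}).
$$
The diagnostic therefore passes with probability tending to one.

### C.3 The variance

Given the masks, $\hat b_r(S)$ has variance at most $W^2/m\to0$. Its bias is $-\mathbb E_Pe_{rD}(S)$, whose $L^2(S)$ norm is at most $\delta$. Clipping cannot increase the error, so
$$
\frac1N\sum_i\{\tilde b_r(S_i)-b_r(S_i)\}^2=o_P(1).
$$
The middle term in (8) thus vanishes in probability. The law of large numbers for the masks gives $N\sigma^2=V+o_P(1)$. This proves (b). $\square$

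## D Proof of Theorem 3

**The law and imputer.** Put $\tau=q\rho>\rho^2$. Let $k$ be the least integer with $(\tau/\rho^2)^k\ge N^7$, and let $J=\lceil\tau^{-k}\log N\rceil$. Take $d=kJ$, which is bounded by a power of $N$, and divide the features into $J$ blocks of size $k$.

Under $P_t$, the sign $Y$ has mean $t$. Given $Y$, the blocks are independent, and each is uniform subject to the product of its signs being $Y$.

The imputer returns the product of the first fully observed block, or zero if there is none. At observation rate $\tau$, its squared error has mean $(1-\tau^k)^J\le1/N$. This proves (a).

**An alternative MCAR law.** Draw a pool of $N^3$ independent pairs $(r,S)$ from $G_0$, and let $G$ be its empirical law. The probability that some block is contained in two pool masks is at most
$$
N^6J\rho^{2k}\le\frac{2\log N}{N}.
$$
The labeled fraction of the pool tends to $p$. Call the pool good if no block is contained in two of its masks and this fraction lies in $[2p_*,1-2p_*]$. The pool is good with probability tending to one.

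For a good pool, define $P'_t$ as follows. Draw $Y$ with mean $t$ and an independent uniform sign $Y'$. Blocks contained in an unlabeled pool mask have product $Y'$, and all other blocks have product $Y$. Subject to these constraints, the blocks are independent and uniform. The pair $(P'_t,G)$ is an admissible MCAR model with $\mathbb EY=t$.

Incomplete blocks reveal only independent uniform signs. Under $(P'_t,G)$, a labeled row therefore has the same observed law, given its mask, as under $P_t$. An unlabeled row has the same observed law as under $P_0$. The $N$ sampled pool indices are distinct with probability at least $1-1/N$.

Averaged over the pool, the data are thus within $o(1)$ in total variation of the following experiment $\mathcal E_t$. Patterns and masks are i.i.d. from $G_0$, labeled rows follow $P_t$, and unlabeled rows follow $P_0$. Any MCAR-valid interval consequently has asymptotic coverage at least $1-\alpha$ under $\mathcal E_t$. Moreover, $\mathcal E_0$ is exactly the model $(P_0,G_0)$.

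**Reduction to the labels.** The experiment $\mathcal E_t$ can be simulated, without knowing $t$, from $N$ i.i.d. signs of mean $t$ that are each observed with probability $p$. This is a regular parametric model with Fisher information $p$ at zero.

By contiguity, the assumed width bound also holds under $\mathcal E_{s/\sqrt N}$ for every fixed $s$. The midpoint $\hat t$ of the interval therefore satisfies
$$
\limsup_N\ \mathbb P_{s/\sqrt N}\big(\sqrt N\,|\hat t-s/\sqrt N|>H\big)\le\alpha\qquad\text{for every }s.
$$

The local asymptotic minimax theorem [18, Theorem 8.11] applies to any estimator sequence and any bowl-shaped loss. It states that the supremum, over finite sets of $s$, of the lower limit of the maximal risk is at least the expected loss under $\mathcal N(0,1/p)$. With the loss $\mathbf 1\{|x|>H\}$, this gives
$$
\mathbb P\big(|\mathcal N(0,1/p)|>H\big)\le\alpha.
$$
Hence $H\ge z_{1-\alpha/2}/\sqrt p$. $\square$
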